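\documentclass[twoside]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{remark}[theorem]{{\itshape Remark}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hone}{\mathcal{H}^1}
\numberwithin{equation}{section}

\title{Second Order Analysis of Semilinear Elliptic Control by BV-Functions on Rectangles: a Curvature Term at the Corners of the Level Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order conditions are studied for semilinear elliptic control problems whose cost contains the BV-seminorm. Suppose that the seminorm is defined by the $|\cdot|_\infty$ norm, the control domain is a rectangle in the plane, and the Tikhonov parameter is positive. For this case we prove necessary and sufficient conditions with an explicit curvature term, which is carried by the corners of the level curves of the control. They characterize quadratic growth whenever the gradient of the control is nonzero almost everywhere outside its level sets of positive measure. For the Euclidean norm, in dimensions two and three, we answer a question of Casas and Kunisch: the sufficient conditions that they propose do imply quadratic growth, but they are equivalent to their conditions without curvature term.
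\end{abstract}

\begin{AMS}
35J61, 49J52, 49K20, 49Q20
\end{AMS}

\begin{keywords}
optimal control, bounded variation functions, anisotropic total variation, no-gap second order conditions, semilinear elliptic equations
\end{keywords}

\section{Introduction}\label{S1}
We are concerned with second order optimality conditions for the problem
\[
{\rm (P)}\ \ \min_{u\in BV(\omega)\cap L^2(\omega)} J(u)=\frac12\int_\Omega|y_u-y_d|^2dx+\alpha\int_\omega|\nabla u|+\frac\beta2\Big(\int_\omega u\,dx\Big)^2+\frac\gamma2\int_\omega u^2dx,
\]
in which the state $y_u$ solves
\begin{equation}\label{state}
-\Delta y+f(x,y)=u\chi_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\omega\subset\Omega$ is open, $y_d\in L^2(\Omega)$, $\alpha>0$ and $\beta,\gamma\ge0$, with $\gamma>0$ if $n=3$. We write $J=F+\alpha G$, where $G(u)=\int_\omega|\nabla u|$. The functional $G$ depends on the vector norm that is imposed on the test fields in its definition. The Euclidean norm gives the isotropic total variation, and the $|\cdot|_\infty$ norm gives $G(u)=\sum_j\|\partial_ju\|_{\mathcal M(\omega)}$.

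Problem (P) was analysed by Casas and Kunisch \cite{CK}, after the study of time dependent BV-controls in \cite{CKK}. For the $|\cdot|_\infty$ norm they show that $F''(\bar u)$ is nonnegative on a critical cone at a local minimum $\bar u$. They also show that coercivity of $F''(\bar u)$ on a larger cone, of the type introduced in \cite{Casas}, gives quadratic growth. Neither condition contains a second order contribution of $G$. For the Euclidean norm their necessary condition has a curvature term, and they ask whether this term may be used in the sufficient condition.

Our main results concern the $|\cdot|_\infty$ norm under the hypothesis
\[
{\rm (A)}\qquad n=2,\quad \gamma>0,\quad \omega\text{ is a rectangle with sides parallel to the axes.}
\]
The data $f$ and $y_d$ are as general as in \cite{CK}. We show that $G$ does have curvature, although it is built from a polyhedral norm. At a corner $P$ of a level curve $\{\bar u=s\}$, a horizontal segment $I$ meets a vertical segment $I'$. A direction $v$ may take different values $v_I$ and $v_{I'}$ on the two sides, and the price for this is
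\begin{equation}\label{intro}
\gamma Q(v)=\int_\R\ \sum_{P\text{ corner of }\{\bar u=s\}}\frac{|F'(\bar u)(P)|}{|\nabla\bar u|_I\,|\nabla \bar u|_{I'}}\,\big(v_I(P)-v_{I'}(P)\big)^2\,ds .
\end{equation}
With the form $F''(\bar u)v^2+\gamma Q(v)$ we obtain a necessary and a sufficient condition, and the latter follows from the sufficient conditions of \cite{CK}. If $\nabla\bar u\neq0$ a.e.\ outside the level sets of positive measure, then positivity of this form on an explicit cone is \emph{equivalent} to quadratic growth, of the controls as well as of the states (Theorem \ref{T3}). No further structure of $\bar u$ is assumed. An example shows that both conditions of \cite{CK} miss the true threshold. Independently of (A), we settle the question on the Euclidean norm (Theorem \ref{T4}).

No-gap conditions in terms of abstract curvature functionals and second subderivatives are due to Christof and G.~Wachsmuth \cite{CW} and to D.~and G.~Wachsmuth \cite{WW}, and our final step follows their scheme. The difficulty in applying it lies in computing the curvature. For the norm of a space of measures this was done in \cite{WWa}, under structural assumptions. For the isotropic total variation, related second order computations under structural assumptions can be found in \cite{Christof,DDP}. For the anisotropic seminorm, continuity of minimizers on rectangles was studied in \cite{LMM}. We are not aware of an earlier computation of its curvature. We obtain it by differentiating a proximal mapping, a classical link for which we refer to \cite{Do}. The multiplier that we attach to a level curve is the Cahn--Hoffman field of crystalline problems, see \cite{BNP}. The use of Moore's triod theorem for level sets is taken from \cite{ABC,BKK}, and the division by a known positive solution of the linearized equation is Jacobi's device.

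Section 2 collects what we need from \cite{CK}. The level curves of a stationary control are described in Section 3, and the curvature of $G$ is computed in Section 4. Section 5 contains the optimality conditions, the example, and the result on the Euclidean norm.

\section{The state equation and the cost functional}\label{S2}
We keep the hypotheses of \cite{CK} on $f$. It is a Borel function of class $C^2$ in $y$, with $f_y\ge0$ and $f(\cdot,0)\in L^{\hat p}(\Omega)$ for some $\hat p>n/2$. On bounded sets of $y$, and uniformly in $x$, the derivatives $f_y,f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$. The norm and the scalar product of $L^2(\omega)$ are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$. Local minimality is understood in $L^2(\omega)$, and $G=+\infty$ outside $BV(\omega)$.

By \cite[Propositions 2.1--2.3]{CK}, the mappings $u\mapsto y_u\in C(\bar\Omega)\cap H^1_0(\Omega)$ and $F$ are of class $C^2$ on $L^2(\omega)$. At a control $\bar u$ with state $\bar y$ we have
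\begin{gather*}
F'(\bar u)=\bar\varphi+\gamma\bar u+\beta\int_\omega\bar u\,dx,\qquad F''(\bar u)v^2=\gamma\|v\|^2+B(v),\\
B(v)=\int_\Omega\big(1-\bar\varphi f_{yy}(x,\bar y)\big)z_v^2\,dx+\beta\Big(\int_\omega v\,dx\Big)^2 .
\end{gather*}
The functions $z_v,\bar\varphi\in C(\bar\Omega)\cap H_0^1(\Omega)$ solve $-\Delta z+f_y(x,\bar y)z=v\chi_\omega$ and $-\Delta\varphi+f_y(x,\bar y)\varphi=\bar y-y_d$. The operator $v\mapsto z_v\in L^2(\Omega)$ is compact and injective, $B$ is weakly sequentially continuous, and $\bar\varphi\in H^2_{loc}(\Omega)$.

From now on $\bar u\in BV(\omega)\cap L^2(\omega)$ is \emph{stationary}, that is, $-F'(\bar u)\in\alpha\partial G(\bar u)$. This holds at every local minimum. The convex functional $D(u)=F'(\bar u)u+\alpha G(u)$ is then nonnegative and vanishes at $\bar u$, so that
\begin{equation}\label{Dprime}
0\le D'(\bar u;v)\le t^{-1}D(\bar u+tv)\qquad\forall t>0 .
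\end{equation}
With $C^\tau_{\bar u}=\{v\in BV(\omega)\cap L^2(\omega):D'(\bar u;v)\le\tau\|z_v\|_{L^2(\Omega)}\}$, the sufficient condition of \cite{CK} reads
\begin{equation}\label{SSC}
\exists\,\delta,\tau>0:\quad F''(\bar u)v^2\ge\delta\|z_v\|^2_{L^2(\Omega)}\quad\forall v\in C^\tau_{\bar u}.
\end{equation}
We consider two growth properties. Each is required for some $\kappa>0$ and all $u$ in an $L^2(\omega)$-neighborhood of $\bar u$:
\begin{align}
J(u)&\ge J(\bar u)+\tfrac\kappa2\|y_u-\bar y\|^2_{L^2(\Omega)},\label{GS}\\
J(u)&\ge J(\bar u)+\tfrac\kappa2\|u-\bar u\|^2.\label{GC}
\end{align}
For either vector norm, \eqref{SSC} implies \eqref{GS}. If $\gamma>0$ and \eqref{SSC} holds with $\delta\|v\|^2$ on the right, then \eqref{GC} follows; see \cite[Theorems 5.2, 5.3, Remark 5.1]{CK}.

For the $|\cdot|_\infty$ norm, the necessary condition \cite[Theorem 5.1]{CK} is $F''(\bar u)v^2\ge0$ on a cone $C_{\bar u}$. This cone is the $L^2(\omega)$-closure of the set of those $v\in BV(\omega)\cap L^2(\omega)$ for which $D'(\bar u;v)=0$ and the density of each $\partial_jv$ with respect to $|\partial_j\bar u|$ is square integrable. The proof given there shows that such $v$ satisfy
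\begin{equation}\label{flat}
D(\bar u+tv)=o(t^2).
\end{equation}

\section{Analysis of the level curves}\label{S3}
Until the end of Section \ref{S52} we use the $|\cdot|_\infty$ norm and assume (A). We put
\[
\lambda=\frac\alpha\gamma,\qquad d=-\frac1\gamma\Big(\bar\varphi+\beta\int_\omega\bar u\,dx\Big),\qquad p=d-\bar u=-\frac1\gamma F'(\bar u),
\]
and $\Per(A)=G(\chi_A)$. For $e\in L^2(\omega)$ let $R(e)$ be the minimizer of $\lambda G(u)+\frac12\|u-e\|^2$. Stationarity means that $\bar u=R(d)$.

\subsection{An auxiliary problem}
The following properties of $u=R(e)$ and $q=e-u$ are standard consequences of convexity and the coarea formula; see \cite{CCCNP,CD}.
\begin{itemize}
\item[(R1)] $R$ preserves order, commutes with the addition of constants, and is nonexpansive in $L^2$ and in $L^\infty$.
\item[(R2)] For every $s$, the sets $\{u>s\}$ and $\{u\ge s\}$ are the smallest and the largest minimizer of $A\mapsto\lambda\Per(A)-\int_A(e-s)\,dx$.
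\item[(R3)] $(q,w)\le\lambda G(w)$ for all $w$, with equality for $w=\chi_{\{u>s\}}$.
\end{itemize}
By even reflection across the sides of $\omega$ we extend all functions to a flat torus $\T$ made of four copies of $\omega$. The lines of reflection are called \emph{mirror lines}. The solution of the corresponding problem on $\T$ is even by uniqueness, so it is the extension of $u$, and (R1)--(R3) hold on $\T$.

\begin{lemma}\label{L1}
Let $e\in C(\bar\omega)\cap H^1(\omega)$. Then $u\in C(\bar\omega)\cap H^1(\omega)$, and all but countably many $s\in\R$ are \emph{simple levels} of $u$ in the following sense. The set $\{u=s\}\subset\T$ is a finite disjoint union of simple closed Lipschitz curves, which form the boundary of $\{u>s\}$. Let $c$ be one of them, parametrized with $|c'|_1=1$ and with $\{u>s\}$ on its right. Then there is a unique periodic Lipschitz function $\theta=(\theta_1,\theta_2)$ such that
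\begin{equation}\label{EL}
|\theta|_\infty\le1,\qquad\theta\cdot c'=1,\qquad\lambda\theta_1'=q(c)\,c_2',\qquad\lambda\theta_2'=-q(c)\,c_1',
\end{equation}
and such that $\theta_2=0$ on the vertical and $\theta_1=0$ on the horizontal mirror lines.
\end{lemma}

\begin{proof}
On $\T$ the mapping $R$ commutes with translations. Hence (R1) gives the regularity of $u$.

Let $E=\{u>s\}$. By \cite[4.2.25]{Federer}, its oriented boundary is a countable sum of simple closed Lipschitz curves, without cancellation. Their $|\cdot|_1$-lengths add up to $\Per(E)$, and they lie in $\{u=s\}$. Let $c$ be one of them and let $Y$ be a periodic Lipschitz field. The degree $w_\varepsilon$ of the homotopy $c+\tau Y$, $0\le\tau\le\varepsilon$, is an integer valued BV-function. The boundary of $\chi_E+w_\varepsilon$ is that of $E$ with $c$ replaced by $c+\varepsilon Y$. So (R3) gives
\[
\lambda\int\big(|c'+\varepsilon Y'|_1-|c'|_1\big)\ge\int_\T qw_\varepsilon\,dx=\varepsilon\int q(c)(c_1'Y_2-c_2'Y_1)+o(\varepsilon).
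\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The Hahn--Banach theorem in $L^1$ provides a measurable $\theta\in\partial|\cdot|_1(c')$ with $\lambda\int\theta\cdot Y'=\int q(c)(c_1'Y_2-c_2'Y_1)$ for all $Y$. This is \eqref{EL}.

Since $\theta_j=\operatorname{sign}c_j'$ wherever $c_j'\ne0$, we obtain:
\begin{itemize}
\item[(L1)] $c_1$ and $c_2$ are monotone on parameter intervals shorter than $2\lambda/\|q\|_\infty$.
\end{itemize}
The lengths of the curves are therefore bounded from below, and their number is finite. Two of them have at most an $\Hone$-null set in common. If they meet, then $\{u=s\}$ contains a triod, that is, three arcs joined at a common end point and otherwise disjoint. A family of disjoint triods in the plane is countable \cite{Moore}, so this happens for countably many $s$ only. Near a point of $\{u=s\}$ that lies on none of the curves, $\chi_E$ is a.e.\ constant. Then $s$ is a local extreme value of $u$, and there are only countably many such values.

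The function $\theta_j$ is determined by \eqref{EL} unless $c_j'\equiv0$, in which case $c$ is a circle of $\T$ parallel to an axis. If $c(0)$ lies on a vertical mirror line, the reflection maps $c(\sigma)$ to $c(-\sigma)$, and $(\theta_1,-\theta_2)(-\sigma)$ solves \eqref{EL} too. Averaging the two solutions gives the normalization of $\theta_2$, which also fixes $\theta_2$ on a horizontal circle. The same applies to $\theta_1$.
\end{proof}

A \emph{facet} is a maximal horizontal or vertical segment of positive length in $\{u=s\}\cap\bar\omega$. A \emph{corner} is a common end point of two facets, and it is \emph{active} if $q\ne0$ there. On a facet with outer normal $\nu$ we set $\zeta=\theta\cdot\nu$. Then
\begin{equation}\label{zeta}
|\zeta|\le1,\qquad\lambda\zeta'=-q,
\end{equation}
where the derivative is taken along the orientation. At the initial point of the facet, $\zeta$ equals $1$ or $-1$ if the curve turns right or left there, and $0$ if this point lies on $\partial\omega$. So $\zeta$ is explicitly known.

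Our setting is invariant under the symmetries of the square, with the curves reoriented if necessary, and under $(u,e,s)\mapsto(-u,-e,-s)$. We use this freely. Two more facts follow from \eqref{EL}.
\begin{itemize}
\item[(L2)] The curve is locally horizontal where $|\theta_2|<1$ and locally vertical where $|\theta_1|<1$. So it crosses $\partial\omega$ along perpendicular segments. At a point of $\omega$ that is not interior to a facet we may assume, after a rotation, that $\theta=(1,-1)$. Nearby we have $\theta_1>0>\theta_2$ and $c_1'\ge0\ge c_2'$. We then speak of a \emph{descending arc}.
\item[(L3)] A point of $\omega$ with $q\neq0$ is interior to a facet or is a corner. Near an active corner, $|\zeta|<1$ in the interior of both facets.
\end{itemize}
To check (L3), let $\theta(0)=(1,-1)$ and, say, $q(c(0))>0$. Then $\theta_1$ and $\theta_2$ are nonincreasing near $0$. The bound $|\theta|_\infty\le1$ forces $c_2'=0$ for $\sigma<0$ and $c_1'=0$ for $\sigma>0$. The last claim follows from \eqref{zeta}.

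\subsection{Regular levels of the control}
Lemma \ref{L1} applies to $\bar u=R(d)$, with $q=p$. We write $E_s=\{\bar u>s\}$ and $\Sigma_s=\{x\in\bar\omega:\bar u(x)=s\}$. A \emph{plateau} is a level set of positive measure. Up to null sets, $\omega$ is the disjoint union of the plateaus and the sets
\[
\omega_r=\{\nabla\bar u\ne0\},\qquad\omega_e=\{\nabla\bar u=0\}\setminus\bigcup\{\Pi:\Pi\text{ is a plateau}\}.
\]
With $\rho=1/|\nabla\bar u|_2$ and the measures $d\mu_s=\rho\,d\Hone$ on $\Sigma_s$, the coarea formula reads
\begin{equation}\label{coarea}
\int_{\omega_r}\phi\,dx=\int_\R\int\phi\,d\mu_s\,ds .
\end{equation}
We need the Morse--Sard theorem of Bourgain, Korobkov and Kristensen \cite[Corollary 2.2, Theorem 3.1, Lemma 4.4]{BKK}. Since $d\in W^{2,1}_{loc}(\omega)$, it states that for a.e.\ $s$ every point of $\{d=s\}\cap\omega$ is a Lebesgue point of $\nabla d$ with nonzero Lebesgue value.

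\begin{lemma}\label{L2}
Almost every $s$ is \emph{regular}, that is, simple and such that the following hold.
\begin{enumerate}
\item $\mu_s$ is finite, $0<\rho<\infty$ $\Hone$-a.e.\ on $\Sigma_s$, and on each facet $I$ the function $\rho$ is a.e.\ equal to a constant $\rho_I$.
\item $\nabla d\in L^1(\mu_s)^2$. On $\Sigma_s\cap\omega$ it has a continuous representative, which does not vanish where $p=0$ and gives the derivative of $d$ along the facets.
\item $\lim_{t\to0}\frac1t\int_\omega\phi\,(\chi_{E_{s-t}}-\chi_{E_s})\,dx=\int\phi\,d\mu_s$ for $\phi=\phi_1$ and for $\phi=\phi_1|\partial_id-\phi_2|$, where $\phi_1,\phi_2\in C(\bar\omega)$. For $\phi=\chi_{\omega\setminus\omega_r}$ the limit is $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By the coarea formula, a Lebesgue null set, as well as $\{\nabla\bar u=0\}$, meets almost every $\Sigma_s$ in an $\Hone$-null set, and $\mu_s$ is finite for a.e.\ $s$. For rational $a<b$ let $Y$ be the closed set of heights $y$ such that $\bar u$ is constant on $[a,b]\times\{y\}$. Choose $x^*\in(a,b)$ such that $w=\bar u(x^*,\cdot)$ is absolutely continuous. Then
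\begin{equation}\label{strip}
\bar u(x)=w(x_2),\qquad\nabla\bar u(x)=(0,w'(x_2))\qquad\text{for a.e. }x\in(a,b)\times Y .
\end{equation}
These countably many sets and their vertical analogs cover the interiors of all facets. This proves 1.

2. We use Fuglede's argument \cite{Fuglede}. Take mollifications $d_j$ of $d$ such that $\|d_{j+1}-d_j\|_{H^2(\omega')}$ is summable for every $\omega'\Subset\omega$. We have $\int_\R\int_{\Sigma_s}|\phi|\,d\Hone ds\le\|\phi\|\,\|\nabla\bar u\|$. So, for a.e.\ $s$, the fields $\nabla d_j$ converge in $W^{1,1}$, hence uniformly, along compact subarcs of $\Sigma_s\cap\omega$. At a Lebesgue point of $\nabla d$ the limit is the Lebesgue value. Points of $\Sigma_s$ with $p=0$ lie in $\{d=s\}$, so the Morse--Sard theorem applies to them. Integrability follows from \eqref{coarea}.

3. We claim that $\bar u$ maps almost all of $\{\nabla\bar u=0\}$ into a null set of levels. On $\{p=0\}$ we have $\bar u=d$ and $\nabla\bar u=\nabla d$ a.e., and the Morse--Sard theorem gives the claim. Consider $\{p\ne0\}$. The levels that are not simple can be discarded. So can the corners, because each horizontal line contains only countably many of them. By (L3), the remaining points lie in sets as in \eqref{strip} or in their vertical analogs, and $w(\{w'=0\})$ is a null set. This proves the claim.

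Consequently, for $\phi\in L^1(\omega)$, the function $s\mapsto\int_{E_s\setminus\omega_r}\phi\,dx$ has derivative zero a.e. By \eqref{coarea}, $s\mapsto\int_{E_s\cap\omega_r}\phi\,dx$ has derivative $-\int\phi\,d\mu_s$ a.e. Apply this to $\chi_{\omega\setminus\omega_r}$ and to the functions built from a countable dense set of $\phi_1,\phi_2$, and conclude by uniform approximation.
\end{proof}

\section{Second order analysis of the functional $G$}\label{S4}
Our aim is to find the limit, as $t\downarrow0$, of the convex functionals
\[
\Phi_t(v)=\frac{D(\bar u+tv)}{\gamma t^2}+\frac12\|v\|^2=\frac{\lambda G(\bar u+tv)-\lambda G(\bar u)-t(p,v)}{t^2}+\frac12\|v\|^2 .
\]
The minimizer of $\Phi_t-(g,\cdot)$ is
\[
v_t(g)=t^{-1}\big(R(d+tg)-\bar u\big).
\]
We determine its limit first on the regular levels and then on the plateaus.

\subsection{The regular levels}
Fix a regular level $s$. Let $K_s$ be the set of all $w\in L^2(\mu_s)$ whose distributional derivative along the orientation satisfies, in the interior of every facet,
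\begin{equation}\label{Ks}
w'\le0\ \text{ on }\{\zeta<1\},\qquad w'\ge0\ \text{ on }\{\zeta>-1\}.
\end{equation}
Equivalently, $w'$ is a measure and $\zeta w'=|w'|$. The set $K_s$ is a closed convex cone and is stable under truncation. Its bounded elements have bounded variation on each facet, because by \eqref{zeta} they are monotone on intervals shorter than $2\lambda/\|p\|_\infty$. Let $w_I(P)$ be the limit of $w$ at an end point $P$ of the facet $I$. Near an active corner, every $w\in K_s$ is constant on each of the two facets, by (L3). We define
\[
Q_s(w)=\sum_{P}|p(P)|\,\rho_I\rho_{I'}\big(w_I(P)-w_{I'}(P)\big)^2,\qquad\Phi^s(w)=\frac12\int w^2d\mu_s+\frac12Q_s(w),
\]
where $P$ runs through the active corners of $\Sigma_s$, and $I,I'$ are the facets that meet at $P$. Extended by $+\infty$ outside $K_s$, the functional $\Phi^s$ is convex and lower semicontinuous on $L^2(\mu_s)$.

Let $g\in C^1(\bar\omega)$ and $t_k\downarrow0$, and assume that $s$ is a simple level of every $u_k=R(d+t_kg)$. We put
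\[
A_k=\{u_k>s\},\qquad\pi_k=t_k^{-1}(\chi_{A_k}-\chi_{E_s}).
\]

\begin{lemma}\label{L3}
A subsequence of $\pi_k$ converges weakly$^*$, as measures on $\bar\omega$, to $v\mu_s$, where $v\in K_s$ is bounded and has the following properties.
\begin{enumerate}
\item $v=g$ at almost every point of $\Sigma_s$ that lies on no facet.
\item Let $I=[\ell,r]\times\{y\}$ be a facet with $E_s$ below it. There is $\xi\in W^{1,1}(\ell,r)$ such that, in $(\ell,r)$,
\begin{equation}\label{lin}
\xi'=-\rho_Iv\,\partial_2d-g,\qquad\zeta\xi\le0\ \text{ on }\{|\zeta|=1\},\qquad\xi=0\ \text{ on }\operatorname{supp}v' .
\end{equation}
At an end point that is not a corner, $\xi=0$. At a corner $P$ where $I$ meets $I'$,
\begin{equation}\label{ends}
\xi(P)=\pm|p(P)|\,\rho_{I'}v_{I'}(P),
\end{equation}
with the plus sign at the right end and the minus sign at the left end.
\end{enumerate}
\end{lemma}

For $g=\pm1$ we have $u_k=\bar u\pm t_k$. The $t_k$ can then be chosen as required, and $v=\pm1$ by Lemma \ref{L2}.

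\begin{proof}
\textit{Step 1: Compactness.} Let $M=\|g\|_\infty$. By (R1), $E_{s+Mt_k}\subset A_k\subset E_{s-Mt_k}$. Lemma \ref{L2} then gives a subsequence with $\pi_k\stackrel{*}{\rightharpoonup}v\mu_s$ and $|v|\le M$. For $\phi\in C(\bar\omega)$ it also gives $\limsup\int|\partial_id-\phi||\pi_k|\,dx\le2M\int|\partial_id-\phi|\,d\mu_s$. Since $C(\bar\omega)$ is dense in $L^1(\mu_s)$, we infer
\begin{equation}\label{weak}
\int_U\partial_id\,\pi_k\,dx\to\int_U\partial_id\,v\,d\mu_s,\qquad\limsup_{k\to\infty}\int_U|\partial_id\,\pi_k|\,dx\le2M\int_U|\partial_id|\,d\mu_s
\end{equation}
for every rectangle $U$ with $\mu_s(\partial U)=0$.

\textit{Step 2: Convergence of the curves.} We work on $\T$. Comparing $A_k$ with $E_s$ in (R2) and using lower semicontinuity, we get $\Per(A_k)\to\Per(E_s)$. The curves $c^k$ of $\{u_k=s\}$ and their multipliers $\theta^k$ satisfy \eqref{EL} with $q=h+t_kg$, where $h=d-s$. Note that $h=p$ on $\Sigma_s$. By (L1) their lengths are bounded from below. After passing to a subsequence, their number is constant and all $c^k,\theta^k$ converge uniformly.

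The limits are closed curves in $\{\bar u=s\}$. They satisfy \eqref{EL} with $q=p$, and so $|c'|_1=1$. Their oriented sum is the boundary of $E_s$, and their total length is $\Per(E_s)$. Hence they run exactly once through each curve of $\{\bar u=s\}$. The limits of the $\theta^k$ are the multipliers of Lemma \ref{L1}, since the normalization on the mirror lines is preserved.

It follows that, near a compact arc of $\Sigma_s$ with $\theta_1>0$ and for large $k$, the boundary of $A_k$ is a single arc. Along it $x_1$ does not decrease, and $A_k$ lies below it. Near a descending arc it is descending too.

\textit{Step 3: The interior of a facet.} Let $I$ be as in assertion 2. Over compact subintervals of $(\ell,r)$, the arc of $c^k$ is the graph of a BV-function $y+t_k\psi_k$, completed by vertical segments. As $\theta_2^k$ is constant on these segments, it is a function $\zeta_k$ of $x_1$. We have $\zeta_k\to\zeta$ locally uniformly and $\zeta_k\psi_k'=|\psi_k'|$.

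By Step 1, $\psi_k$ is locally bounded in $L^1$ and converges to $\rho_Iv$ as measures. By (L1) it is monotone on intervals of a fixed length. So $\psi_k$ is locally bounded, and it converges to $\rho_Iv$ at every point of continuity of $v$. The sign conditions on $\psi_k'$ pass to the limit and give \eqref{Ks}. By symmetry this holds on all facets, and thus $v\in K_s$.

\textit{Step 4: Cuts.} We attach a point $P_k$ of $c^k$ to certain points $P\in\Sigma_s$, which we call \emph{cuts}.
\begin{itemize}
\item A \emph{vertical cut} is a point of a facet $I$ as above that is interior to $I$ or lies on $\partial\omega$. Then $P_k$ is a nearby point of $c^k$ with the same abscissa.
\item A \emph{horizontal cut} is an interior point of a descending arc that is the only point of this arc at its height. Then $P_k$ is the first nearby point of $c^k$ at the same height. Here $\theta_2(P)=\theta_2^k(P_k)=-1$.
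\end{itemize}
In both cases $P_k\to P$. Integrating along the segment from $P$ to $P_k$, we set
\[
\Xi_k(P)=\frac\lambda{t_k}\big(\theta_2^k(P_k)-\theta_2(P)\big)+\frac1{t_k}\int_P^{P_k}h\,dx_1 .
\]
At a vertical cut this is $\xi_k:=\lambda(\zeta_k-\zeta)/t_k$. At a horizontal cut only the integral remains.

Let $P$ precede $P'$, and let both be cuts on the same facet or on the same short descending arc. Integrate the last equation of \eqref{EL} along $c$ and along $c^k$, and apply Green's formula to the region between the two arcs. The latter is valid for $h\in C\cap H^1$ by mollification. We get
\[
\Xi_k(P')-\Xi_k(P)=-\int_U\partial_2d\,\pi_k\,dx-\int_{P_k}^{P_k'}g\,dx_1,
\]
where the last integral is taken along $c^k$, and $U$ is a rectangle around the arc with two sides on the lines of the cuts. Hence \eqref{weak} yields
\begin{equation}\label{green}
\Xi_k(P')-\Xi_k(P)\to-m(P,P'),\qquad m(P,P'):=\int_{P}^{P'}\big(v\,\partial_2d\,d\mu_s+g\,dx_1\big),
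\end{equation}
with integration along $c$. For vertical cuts in a compact part of the interior of a facet, the convergence is uniform. This follows from the second relation in \eqref{weak}, since $\mu_s$ has no atoms.

\textit{Step 5: Good cuts.} Let $\theta(P)=(1,-1)$, and assume that no initial piece of the arc following $P$ is a horizontal or vertical segment. We claim that, for every subsequence, there are horizontal cuts $P'$ after $P$ and arbitrarily close to it such that
\begin{equation}\label{good}
\liminf_{k\to\infty}|\Xi_k(P')|=0 .
\end{equation}
As $h$ is continuous, it suffices to achieve $h(P')=0$ and $\liminf|P'_k-P'|/t_k<\infty$.

Suppose first that vertical facets accumulate at $P$ along this arc, and take one close to $P$. We have $\theta_1=1$ at both of its ends, so $h$ has mean zero on it by \eqref{EL}. Let $P'$ be an interior zero of $h$. The bound on $P'_k-P'$ comes from Step 3.

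Otherwise there is no vertical facet on a short arc after $P$. The heights on this arc fill an interval. For all but countably many of them, the corresponding point $P'$ lies on no facet, and $h(P')=0$ by (L3). The integral of $|P'_k-P'|/t_k$ over the heights is at most $\|\pi_k\|_{L^1}$. Fatou's lemma completes the proof of the claim.

\textit{Step 6: Proof of assertion 2.} The function $v$ is already fixed, so we may pass to further subsequences that depend on $I$. Let $P$ be the right end of $I$. If $P\in\partial\omega$, it is a vertical cut with $\Xi_k(P)=0$. Otherwise $|\theta_2(P)|=1$, and we first assume $\theta(P)=(1,-1)$. If $P$ is not a corner, Step 5 applies to it. If $P$ is a corner, Step 3 gives $\Xi_k(P')\to h(P')\rho_{I'}v(P')$ at all interior points $P'\in I'$ near $P$ where $v$ is continuous.

In each case, \eqref{green} shows that a subsequence of $\xi_k$ converges locally uniformly to a solution $\xi$ of the equation in \eqref{lin}. Letting $P'\to P$ in \eqref{green}, we find $\xi(r)=0$ in the first two cases and $\xi(r)=p(P)\rho_{I'}v_{I'}(P)$ at a corner. There $p(P)\ge0$ by \eqref{zeta}, because $\zeta(r)=-1$. This is \eqref{ends}.

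The case $\theta_2(P)=1$ is reduced to the previous one by reflecting $x_2$ and changing the signs of $\bar u,d,s,g$. This changes the signs of $\xi,v,p$. The left end is treated by reflecting $x_1$, which turns $\xi_k(x_1)$ into $-\xi_k(-x_1)$.

If $|\zeta(x)|=1$, then $\zeta(x)\xi_k(x)\le0$ because $|\zeta_k|\le1$. Hence $\zeta(x)\xi(x)\le0$. If $x\in\operatorname{supp}v'$, there are points $x_k\to x$ in $\operatorname{supp}\psi_k'$. For large $k$ they satisfy $\zeta_k(x_k)=\zeta(x)\in\{\pm1\}$, so that $\zeta(x)\xi_k(x_k)\ge0$. Therefore $\xi(x)=0$.

\textit{Step 7: Proof of assertion 1.} Let $P,\tilde P$ lie on no facet and on the same short descending arc. Choose a cut near $P$ as in Step 5 and a subsequence that realizes \eqref{good}. Then do the same near $\tilde P$. By \eqref{green}, $m$ vanishes between the two cuts, and in the limit $m(P,\tilde P)=0$.

So the absolutely continuous function $\sigma\mapsto m(c(\sigma_0),c(\sigma))$ is locally constant on the set of parameters whose points lie on no facet. Its derivative vanishes a.e.\ on this set, that is,
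\[
\rho v\,\partial_2d\,|c'|_2+g\,c_1'=0 .
\]
The same identity holds with $(g,v)$ replaced by $(1,1)$. Combining the two, we get $(g-v)c_1'=0$. Reflection in the diagonal gives $(g-v)c_2'=0$, and hence $v=g$.
\end{proof}

\begin{proposition}\label{P1}
At a regular level there are only finitely many active corners. In Lemma \ref{L3}, $v$ is the minimizer of $\Phi^s(w)-\int gw\,d\mu_s$, and the whole sequence $\pi_k$ converges.
\end{proposition}

\begin{proof}
Let $I$ be as in Lemma \ref{L3}, and let $\xi^0$ be the function that belongs to $g=v=1$. The function that belongs to $g=v=-1$ is $-\xi^0$, since it is determined by its derivative and an end value. The inequality in \eqref{lin} for both functions gives
\begin{equation}\label{xi0}
(\xi^0)'=-\rho_I\partial_2d-1,\qquad\xi^0=0\ \text{ on }\{|\zeta|=1\}\cap(\ell,r),\qquad\xi^0(\ell)\le0\le\xi^0(r).
\end{equation}

Suppose that active corners accumulate at a point $P$. By (L2) and (L3), we have $P\in\omega$ and $p(P)=0$, and we may assume $\theta(P)=(1,-1)$. Arbitrarily small neighborhoods of $P$ contain horizontal and vertical facets with an active end. On such a horizontal facet $I$ we have $\zeta=-1$ at both ends. By \eqref{zeta}, $p\le0$ at the left end and $p\ge0$ at the right end, and one of these inequalities is strict. Together with \eqref{xi0} this gives
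\[
\int_I\partial_1d\,d\Hone>0>\int_I\partial_2d\,d\Hone .
\]
Reflection in the diagonal gives the opposite signs on the vertical facets. By continuity $\nabla d(P)=0$, which contradicts Lemma \ref{L2}.

Now put $j=\rho_I(\xi-v\xi^0)$ on $I$. The measure $v'$ is supported in $\{|\zeta|=1\}$, where $\xi^0=0$. Hence \eqref{lin} and \eqref{xi0} imply
\[
j'=\rho_I(v-g),\qquad\zeta j\le0\ \text{ on }\{|\zeta|=1\}\cap(\ell,r),\qquad j=0\ \text{ on }\operatorname{supp}v' .
\]
By \eqref{ends}, $j(P)=\pm|p(P)|\rho_I\rho_{I'}(v_{I'}(P)-v_I(P))$ at a corner, and $j=0$ at any other end. Let $w\in K_s$ be bounded. Then $jw'=\zeta j|w'|\le0$, and integration by parts gives
\[
\int_I(v-g)w\,d\mu_s\ge\sum_{P}|p(P)|\rho_I\rho_{I'}\big(v_{I'}(P)-v_I(P)\big)w_I(P),
\]
with equality for $w=v$. Here $P$ runs through the active ends of $I$. By symmetry this holds for every facet. We add these inequalities and use $v=g$ outside the facets. Only finitely many corner terms occur, and we obtain
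\[
\int(v-g)w\,d\mu_s+Q_s(v,w)\ge0,\qquad\text{with equality for }w=v,
\]
where $Q_s(\cdot,\cdot)$ is the bilinear form of $Q_s$. By truncation this extends to all $w\in K_s$. It characterizes the unique minimizer, so the limit does not depend on the subsequence.
\end{proof}

\subsection{The plateaus}
For a plateau $\Pi=\{\bar u=s\}$, let $K_\Pi$ be the set of all $w\in L^2(\Pi)$ such that, for a.e.\ $\sigma\in\R$,
\begin{equation}\label{KPi}
\lambda\Per(A)=\int_Ap\,dx\qquad\text{for }A=E_s\cup\{x\in\Pi:w(x)>\sigma\}.
\end{equation}
By (R3), and since $p=d-s$ on $\Pi$, this means that $A$ is a minimizer in (R2) for $e=d$.

\begin{lemma}\label{L4}
$K_\Pi$ is a closed convex cone. For $g\in C^1(\bar\omega)$, the functions $v_t(g)|_\Pi$ converge weakly to the projection of $g|_\Pi$ onto $K_\Pi$.
\end{lemma}

\begin{proof}
Let $M>\|g\|_\infty$, and let $W$ be the closed convex set of minimizers of $\Psi(w)=\lambda G(w)-(d-s,w)$ subject to $|w|\le M$. By the coarea formula and (R2), $w\in W$ if and only if $w=M\operatorname{sign}(\bar u-s)$ outside $\Pi$, $|w|\le M$ and $w|_\Pi\in K_\Pi$. So $K_\Pi\cap\{|w|\le M\}$ is closed and convex. A function belongs to $K_\Pi$ if and only if all its truncations do. This proves the first assertion.

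Let $w_t$ be the truncation of $(R(d+tg)-s)/t$ to $[-M,M]$. On $\Pi$ it equals $v_t(g)$. Applying (R2) to its level sets shows that it minimizes $\Psi(w)+\frac t2\|w-g\|^2$ subject to $|w|\le M$. Comparison with $w\in W$ gives $\Psi(w_t)\le\min\Psi+O(t)$ and $\|w_t-g\|\le\|w-g\|$. Hence $w_t$ converges weakly to the projection of $g$ onto $W$. On $\Pi$ this is the projection onto $K_\Pi\cap\{|w|\le M\}$. As $M$ is arbitrarily large, it is the projection onto $K_\Pi$.
\end{proof}

\subsection{The curvature term}
We can now define the \emph{cone of critical directions} $K_{\bar u}$. It consists of all $v\in L^2(\omega)$ such that $v|_\Pi\in K_\Pi$ for every plateau, $v|_{\Sigma_s}\in K_s$ for a.e.\ $s$, and
\[
Q(v):=\int_\R Q_s(v)\,ds<\infty .
\]
This is the term \eqref{intro}. We set $\Phi(v)=\frac12\|v\|^2+\frac12Q(v)$ on $K_{\bar u}$ and $\Phi=+\infty$ elsewhere.

The function $s\mapsto\Phi^s(v)$ is measurable for every $v\in L^2(\omega)$. Indeed, for $g\in C^1(\bar\omega)$ and $t_k=1/k$, Proposition \ref{P1} shows that the conjugate $(\Phi^s)^*(g)$ equals $\frac12\lim_k\int g\pi_k\,dx$ for a.e.\ $s$. Moreover, $\Phi^s(v)$ is the supremum of $\int gv\,d\mu_s-(\Phi^s)^*(g)$ over a countable set of such $g$ that is dense in $C(\bar\omega)$.

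By \eqref{coarea} and Fatou's lemma, $\Phi$ is convex and lower semicontinuous. Let $Tg$ be the minimizer of $\Phi-(g,\cdot)$. The mapping $T$ is nonexpansive and positively homogeneous, and $\Phi^*(g)=\frac12(g,Tg)$. The values of $v$ on $\omega_e$ enter $\Phi$ only through $\|v\|^2$. So $Tg=g$ on $\omega_e$, and $Tg$ outside $\omega_e$ depends only on $g$ outside $\omega_e$.

\begin{proposition}\label{P2}
\begin{enumerate}
\item If $t_k\downarrow0$ and $v_k\rightharpoonup v$ in $L^2(\omega)$, then $\liminf\Phi_{t_k}(v_k)\ge\Phi(v)$.
\item Let $v\in K_{\bar u}$ vanish on $\omega_e$. Then there are $v^j\to v$ in $L^2(\omega)$ with $\Phi(v^j)\le\Phi(v)$ and $g_j\in L^2(\omega)$ such that, as $t\downarrow0$,
\[
v_t(g_j)\rightharpoonup v^j,\qquad\Phi_t(v_t(g_j))\to\Phi(v^j).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{conv}
v_t(g)\rightharpoonup Tg\quad\text{in }L^2(\omega\setminus\omega_e)\qquad\forall g\in L^2(\omega).
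\end{equation}
Both sides are nonexpansive in $g$, so we may take $g\in C^1(\bar\omega)$. Let $t_k\downarrow0$ and $v_{t_k}(g)\rightharpoonup v$. For a.e.\ $s$, Proposition \ref{P1} applies. We denote its sequence by $\pi_k^s$ and its minimizer by $w^s$. For $\phi\in C(\bar\omega)$,
\[
\int_{\omega_r}\phi\,v_{t_k}(g)\,dx=\int_\R\int_{\omega_r}\phi\,\pi_k^s\,dx\,ds .
\]
By Lemma \ref{L2}, the inner integral tends to $\int\phi w^s\,d\mu_s$ for a.e.\ $s$. With $M=\|g\|_\infty$, it is bounded by $\|\phi\|_\infty t_k^{-1}\int_{s-Mt_k}^{s+Mt_k}\mu_\sigma(\bar\omega)\,d\sigma$, and these bounds converge in $L^1(\R)$. Hence
\[
\int_\R\int\phi v\,d\mu_s\,ds=\int_\R\int\phi w^s\,d\mu_s\,ds .
\]
Replacing $\phi$ by $\phi\,\eta(\bar u)$ with arbitrary continuous $\eta$, we find $v=w^s$ on almost every level. The functional $\Phi-(g,\cdot)$ splits into the contributions of the levels, the plateaus and $\omega_e$. Together with Lemma \ref{L4} this proves \eqref{conv}.

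The conjugate $\Phi_t^*$ has the gradient $v_t(\cdot)$ and satisfies $0\le\Phi_t^*(g)\le\frac12\|g\|^2$. Write $g=g_0+g_1$ with $g_0=g\chi_{\omega_e}$. By \eqref{conv} and dominated convergence,
\[
\Phi_t^*(g)-\Phi_t^*(g_0)=\int_0^1\big(v_t(g_0+\sigma g_1),g_1\big)\,d\sigma\to\tfrac12(Tg_1,g_1)=\Phi^*(g_1).
\]
Therefore
\begin{equation}\label{conj}
\Phi^*(g_1)\le\liminf_{t\downarrow0}\Phi_t^*(g)\le\limsup_{t\downarrow0}\Phi_t^*(g)\le\Phi^*(g_1)+\tfrac12\|g_0\|^2=\Phi^*(g).
\end{equation}
For assertion 1, pass to the limit in $\Phi_{t_k}(v_k)\ge(g,v_k)-\Phi_{t_k}^*(g)$ and take the supremum over $g$.

For assertion 2, let $v^j$ minimize $\Phi(w)+\frac j2\|w-v\|^2$. Then $\Phi(v^j)\le\Phi(v)$, $v^j\to v$, and $v^j=Tg_j$ with $g_j=j(v-v^j)$. Both $v^j$ and $g_j$ vanish on $\omega_e$. If $g_0$ vanishes outside $\omega_e$ and $\varepsilon>0$, then convexity and \eqref{conj} give
\[
\limsup_{t\downarrow0}\,\varepsilon\,(v_t(g_j),g_0)\le\limsup_{t\downarrow0}\big[\Phi_t^*(g_j+\varepsilon g_0)-\Phi_t^*(g_j)\big]\le\tfrac12\varepsilon^2\|g_0\|^2 .
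\]
Hence $v_t(g_j)\rightharpoonup0$ on $\omega_e$, and by \eqref{conv}, $v_t(g_j)\rightharpoonup v^j$ on $\omega$. Finally,
\[
\Phi_t(v_t(g_j))=(g_j,v_t(g_j))-\Phi_t^*(g_j)\to(g_j,v^j)-\Phi^*(g_j)=\Phi(v^j).
\]
\end{proof}

\section{Second order optimality conditions}\label{S5}

\subsection{The case of the $|\cdot|_\infty$ norm}\label{S51}
Uniformly for $v$ in bounded subsets of $L^2(\omega)$, Taylor's formula gives
\begin{equation}\label{taylor}
t^{-2}\big(J(\bar u+tv)-J(\bar u)\big)=\gamma\Phi_t(v)+\tfrac12B(v)+o(1).
\end{equation}
On $K_{\bar u}$ we have $2\gamma\Phi(v)+B(v)=F''(\bar u)v^2+\gamma Q(v)$. We begin with the necessary condition.

\begin{theorem}\label{T1}
Assume {\rm(A)}, and let $\bar u$ be a local minimum of {\rm(P)}. Then
\begin{equation}\label{SNC}
F''(\bar u)v^2+\gamma Q(v)\ge0\qquad\text{for all }v\in K_{\bar u}\text{ that vanish on }\omega_e .
\end{equation}
If \eqref{GS} holds, the right hand side can be replaced by $\kappa\|z_v\|^2_{L^2(\Omega)}$.
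\end{theorem}

\begin{proof}
Assume \eqref{GS} with some $\kappa\ge0$, and take $v^j,g_j$ from Proposition \ref{P2}. Insert $u=\bar u+tv_t(g_j)$ in \eqref{GS}, divide by $t^2$, and let $t\downarrow0$. By \eqref{taylor} and the compactness of $w\mapsto z_w$,
\[
\kappa\|z_{v^j}\|^2_{L^2(\Omega)}\le2\gamma\Phi(v^j)+B(v^j)\le2\gamma\Phi(v)+B(v^j).
\]
Now let $j\to\infty$.
\end{proof}

To compare the sufficient condition with \eqref{SSC}, we introduce the closed cone $\hat C_{\bar u}$ of all $L^2(\omega)$-limits of sequences $v_k\in BV(\omega)\cap L^2(\omega)$ with $D'(\bar u;v_k)\to0$. If the limit is nonzero, such a sequence eventually lies in any given $C^\tau_{\bar u}$. Hence
\begin{equation}\label{hat1}
\eqref{SSC}\ \Longrightarrow\ F''(\bar u)v^2>0\quad\forall v\in\hat C_{\bar u}\setminus\{0\}.
\end{equation}
By \eqref{Dprime} we have $D'(\bar u;v)\le\gamma t\,\Phi_t(v)$. Since $D'(\bar u;\cdot)$ is convex and nonnegative, Mazur's lemma shows that
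\begin{equation}\label{hat2}
t_k\downarrow0,\quad v_k\rightharpoonup v,\quad\sup_k\Phi_{t_k}(v_k)<\infty\quad\Longrightarrow\quad v\in\hat C_{\bar u}.
\end{equation}

\begin{theorem}\label{T2}
Assume {\rm(A)}, and let $\bar u$ be stationary. If
\begin{equation}\label{SC}
F''(\bar u)v^2+\gamma Q(v)>0\qquad\forall v\in(K_{\bar u}\cap\hat C_{\bar u})\setminus\{0\},
\end{equation}
then \eqref{GC} holds. Condition \eqref{SC} follows from \eqref{SSC}.
\end{theorem}

\begin{proof}
If \eqref{GC} fails, there are $t_k\downarrow0$ and $v_k\rightharpoonup v$ with $\|v_k\|=1$ and $J(\bar u+t_kv_k)-J(\bar u)\le o(t_k^2)$. By \eqref{taylor},
\[
\limsup_{k\to\infty}2\gamma\Phi_{t_k}(v_k)+B(v)\le0 .
\]
As $\Phi_{t_k}(v_k)\ge\frac12$, we have $B(v)\le-\gamma$, and so $v\ne0$. Proposition \ref{P2} and \eqref{hat2} give $v\in K_{\bar u}\cap\hat C_{\bar u}$ and $2\gamma\Phi(v)+B(v)\le0$. This contradicts \eqref{SC}. The last assertion follows from \eqref{hat1} and $Q\ge0$.
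\end{proof}

When $\omega_e$ is a null set, no gap remains between the two conditions.

\begin{theorem}\label{T3}
Assume {\rm(A)}. Let $\bar u$ be stationary, and let $\nabla\bar u\ne0$ a.e.\ outside its plateaus. Then the following statements are equivalent.
\begin{enumerate}
\item $F''(\bar u)v^2+\gamma Q(v)>0$ for all $v\in K_{\bar u}\setminus\{0\}$.
\item The growth condition \eqref{GC} for the controls holds.
\item The growth condition \eqref{GS} for the states holds.
\end{enumerate}
Moreover, if $\bar u$ is a local minimum, then $F''(\bar u)v^2+\gamma Q(v)\ge0$ for all $v\in K_{\bar u}$.
\end{theorem}

\begin{proof}
Statement 1 implies 2 by Theorem \ref{T2}. Statement 2 implies 3 because $u\mapsto y_u$ is locally Lipschitz. Since $|\omega_e|=0$ and $v\mapsto z_v$ is injective, Theorem \ref{T1} shows that 3 implies 1, and it also gives the last assertion.
\end{proof}

\begin{remark}\label{R1}
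The hypothesis on $\nabla\bar u$ holds, for instance, if $\bar u$ is real analytic on an open subset of $\omega$ of full measure. It allows infinitely many plateaus and facets, curved parts of the level curves, and facets on which $|\zeta|$ reaches $1$.

By \eqref{flat} and Proposition \ref{P2}, the cone $C_{\bar u}$ of \cite{CK} is contained in the closed set $\{v\in K_{\bar u}:Q(v)=0\}$. So the necessary condition of \cite{CK} tests only directions without curvature, while \eqref{SSC} also tests directions with $Q(v)>0$ but ignores their curvature.
\end{remark}

\subsection{An example}\label{S52}
We construct problems with a parameter $\alpha$ in which $\bar u$ is a strict local minimum for large $\alpha$ and no local minimum for small $\alpha$. For every $\alpha$, the form $F''(\bar u)$ is the same, it is coercive on $C_{\bar u}$, and \eqref{SSC} fails.

Let $\omega=(0,3)^2$, $\Omega=(-1,4)^2$, $\gamma=1$, $\beta=0$ and $r=\max\{x_1,x_2\}$. Fix $U,m\in C^\infty[0,3]$ as follows. We require $U'<0$ on $(1,2)$ and $U'=0$ elsewhere. We also require $m(r)=r$ near $0$, $m=1$ on $[1,2]$, $0\le m<1$ elsewhere, and $m(3)=0$. Put
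\[
a=m'+\frac mr,\qquad b=\frac r2\Big(\frac{U'}\alpha+a'\Big).
\]
Choose $\Lambda\in C^\infty[0,1]$ that vanishes near $0$, equals $\frac12(1-\eta)^2$ near $1$, and satisfies $|rb(r)\Lambda(\eta)|\le\frac12(1-\eta)$ for all $r$ and $\eta$. For $x_1\le x_2$ and $\eta=x_1/x_2$ define
\[
Z(x)=\big(\eta\,m(r)+rb(r)\Lambda(\eta),\ m(r)\big),\qquad\text{so that}\quad\operatorname{div}Z=a(r)+b(r)\Lambda'(\eta).
\]
Extend $Z$ symmetrically across the diagonal. It is Lipschitz, its normal component vanishes on $\partial\omega$, and $|Z|_\infty\le1$. Moreover, $|Z_1|<1$ for $x_1<x_2$, and $|Z|_\infty<1$ for $r\notin[1,2]$.

Let $\bar u=U(r)+C$, $p=\alpha\operatorname{div}Z$ and $d=\bar u+p$, with $C$ so large that $d\ge1$. Integration by parts shows that $p\in\alpha\partial G(\bar u)$. By the choice of $b$, both partial derivatives of $d$ equal $\alpha b/r$ on either side of the diagonal. Hence $d\in C^{1,1}(\bar\omega)$. Extend $-d$ to a compactly supported $\bar\varphi\in H^2(\Omega)$, let $\bar y\in H_0^1(\Omega)$ solve $-\Delta\bar y+\bar y=\bar u\chi_\omega$, and set
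\[
y_d=\bar y+\Delta\bar\varphi-\bar\varphi,\qquad f(x,y)=y+\int_0^{y-\bar y(x)}\sin(e(x)\tau)\,d\tau .
\]
Here $e=\Theta\operatorname{sign}(x_2-x_1)/\bar\varphi$ in $\omega$ and $e=0$ elsewhere, with a constant $\Theta>0$. Then $f$ satisfies our hypotheses, and $\bar u$ is stationary with state $\bar y$ and adjoint state $\bar\varphi$. We have $-\Delta z_v+z_v=v\chi_\omega$ and
\[
F''(\bar u)v^2=\|v\|^2+\|z_v\|^2_{L^2(\Omega)}-\Theta\int_\omega\operatorname{sign}(x_2-x_1)\,z_v^2\,dx .
\]

Clearly $|\omega_e|=0$. For $1<r<2$, the level curve consists of two facets with $\rho_I=1/|U'(r)|$ and one corner, at which $p=\alpha/r$. On the horizontal facet $\zeta=-Z_1$, so $|\zeta|<1$ in the interior of both facets. A set that satisfies \eqref{KPi} has no boundary in $\{|Z|_\infty<1\}$. Hence $v\in K_{\bar u}$ if and only if $v\in L^2(\omega)$ is constant on each of the two plateaus, equals some $v_1(r)$ on the vertical and some $v_2(r)$ on the horizontal facets, and
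\[
Q(v)=\alpha\int_1^2\frac{(v_1-v_2)^2}{r\,|U'(r)|}\,dr<\infty .
\]

Let $v^0$ be the characteristic function of $\{x\in\omega:x_1<x_2,\ \frac54<x_2<\frac74\}$. By the maximum principle, $z_{v^0}(x_1,x_2)>z_{v^0}(x_2,x_1)>0$ for $x_1<x_2$. So we can fix $\Theta$, independently of $\alpha$, such that $F''(\bar u)(v^0)^2<0$. Proposition \ref{P2} and \eqref{hat2} give $v^0\in\hat C_{\bar u}$. By \eqref{hat1}, condition \eqref{SSC} fails for every $\alpha$.

Split $v\in K_{\bar u}$ into its symmetric and antisymmetric parts $v_s,v_a$ with respect to the diagonal. There is $c_0>0$, independent of $\alpha$, such that
\[
F''(\bar u)v^2\ge\|v_s\|^2+\|v_a\|^2-2\Theta\|v_s\|\,\|v_a\|,\qquad Q(v)\ge c_0\alpha\|v_a\|^2 .
\]
By Remark \ref{R1}, $v_a=0$ on $C_{\bar u}$, and so $F''(\bar u)v^2\ge\|v\|^2$ on $C_{\bar u}$ for every $\alpha$. Nevertheless, for small $\alpha$ the direction $v^0$ violates \eqref{SNC}, and $\bar u$ is not a local minimum. If $1+c_0\alpha>\Theta^2$, then Theorem \ref{T3} gives quadratic growth.

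\subsection{The case of the $|\cdot|_2$ norm}\label{S53}
We now drop (A), return to the general setting of Section \ref{S1}, and use the Euclidean norm. Let $\bar h$ and $h_v$ be the densities of $\nabla\bar u$ and $\nabla v$ with respect to $|\nabla\bar u|$, and put
\[
Q_2(v)=\int_\omega\big(|h_v|_2^2-(\bar h\cdot h_v)^2\big)\,d|\nabla\bar u|\in[0,\infty].
\]
It is asked in \cite[Remark 5.1]{CK} whether $\alpha Q_2$ may be added to $F''(\bar u)$ in the sufficient conditions. The answer is yes, but nothing is gained by it.

\begin{theorem}\label{T4}
Let $\bar u$ be stationary, and let $N(v)$ stand for $\|z_v\|_{L^2(\Omega)}$ or for $\|v\|$. If
\begin{equation}\label{CKq}
F''(\bar u)v^2+\alpha Q_2(v)\ge\delta N(v)^2\qquad\forall v\in C^\tau_{\bar u}
\end{equation}
with $\delta,\tau>0$, then $F''(\bar u)v^2\ge\delta N(v)^2$ for all $v\in C^{\tau/2}_{\bar u}$. In particular, \eqref{CKq} implies \eqref{GS}. If $\gamma>0$ and $N(v)=\|v\|$, it implies \eqref{GC}.
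\end{theorem}

\begin{proof}
We claim that every $u\in BV(\omega)\cap L^2(\omega)$ is the $L^2(\omega)$-limit of functions $u_k$ with $\limsup G(u_k)\le G(u)$ and $\nabla u_k\perp|\nabla\bar u|$. By the usual smooth approximation \cite[Theorem 3.9]{AFP}, whose construction also converges in $L^2(\omega)$, we may assume that $u$ is smooth in $\omega$. For $\varepsilon>0$ and $\vartheta\in(0,1)$ let $u^\vartheta=\varepsilon\lfloor u/\varepsilon+\vartheta\rfloor$. Then $|u^\vartheta-u|\le\varepsilon$, and the coarea formula gives $\int_0^1G(u^\vartheta)\,d\vartheta=G(u)$. The measure $\nabla u^\vartheta$ is concentrated on $\{u\in\varepsilon(\mathbb Z-\vartheta)\}$. These sets are disjoint for different $\vartheta$, so all but countably many are $|\nabla\bar u|$-null. A suitable $\vartheta$ for each $\varepsilon$ proves the claim.

Let $0\ne v\in C^{\tau/2}_{\bar u}$. Since $z_v\ne0$, we can fix $t>0$ with $D(\bar u+tv)<t\tau\|z_v\|_{L^2(\Omega)}$. Apply the claim to $u=\bar u+tv$ and put $v_k=(u_k-\bar u)/t$, so that $v_k\to v$. By \eqref{Dprime}, $v_k\in C^\tau_{\bar u}$ for large $k$. Moreover $h_{v_k}=-\bar h/t$, and hence $Q_2(v_k)=0$. Thus \eqref{CKq} gives $F''(\bar u)v_k^2\ge\delta N(v_k)^2$, and we pass to the limit. The growth conditions follow from the results of \cite{CK} recalled in Section \ref{S2}.
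\end{proof}

\section{Conclusions}
For the $|\cdot|_\infty$ norm, a rectangular control domain in the plane and $\gamma>0$, the second order behavior of the BV-seminorm on the regular levels of a stationary control is described by a term at the corners of the level curves. It closes the gap between the necessary and the sufficient conditions when $|\omega_e|=0$. If $|\omega_e|>0$, Theorems \ref{T1} and \ref{T2} still hold, but they treat the values of $v$ on $\omega_e$ differently, and we have not closed this gap. Our computation of the curvature does not cover $n=3$, $\gamma=0$ or other control domains. For the Euclidean norm, in the full generality of \cite{CK}, the term $Q_2$ is admissible in the sufficient conditions but has no effect on the extended cones.

\end{document}
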